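# Approximating the 1-Wasserstein Distance on the Cube by H-Divergences: The Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An H-divergence compares two distributions through the optimal loss of a decision task. We determine how closely such a divergence can follow the 1-Wasserstein distance $W$. On $[0,1]^d$ we construct a bounded Lipschitz loss whose H-Jensen Shannon divergence lies between $W^2$ and $W^{(d+2)/(d+1)}$, up to constants depending on $d$. It therefore tells distance $\varepsilon$ apart from distance $c\,\varepsilon^{\kappa}$, where $\kappa=2(d+1)/(d+2)$. This is optimal up to a constant factor: for small $\varepsilon$, every H-divergence with finite H-entropy gives exactly the same value to some pair at distance at least $\varepsilon$ and some pair at distance at most $C\varepsilon^\kappa$. The best exponent for a maximum mean discrepancy is $(d+2)/2$. On an arbitrary compact metric space, when the loss may depend on $\varepsilon$, we give bounds in terms of packing numbers that match up to the logarithm of a packing number.

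## 1 Introduction

Zhao et al. (2022) introduced H-divergences, which measure how much harder a decision becomes when two distributions are mixed. They relate this family to existing discrepancies in two ways. It strictly contains the squared maximum mean discrepancies (MMD, their Theorem 1). Also, when the loss is a metric, the H-Jensen Shannon divergence is at most half the Wasserstein distance (their Proposition 4). This leaves open how much is gained over MMD, and how tight the comparison with optimal transport can become when the decision task is chosen freely.

Earlier work gives partial answers. Suppose that $cW^{\alpha_1}\le D\le CW^{\alpha_2}$ on $[0,1]^d$. The quality of this comparison is the exponent $\alpha_1/\alpha_2$, which is unchanged when $D$ is raised to a power. The inequalities of Hertrich et al. (2024) give exponent $2d+2$ for the energy distance. Vayer & Gribonval (2023) show that, for a bounded kernel, $W\le C\,\mathrm{MMD}^{\theta}$ forces $\theta\le 2/d$. Beyond kernels, Carlier et al. (2024, Theorem 2.1) prove a strong convexity estimate for the squared 2-Wasserstein distance to a regular reference measure. The negative of that functional is an H-entropy, and their estimate gives it exponent $6$. Exponent $2$, up to logarithms, can be reached by combining Pinsker's inequality with multiscale histograms (Charikar, 2002; Indyk & Thaper, 2003).

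We show that the optimal exponent is
$$\kappa=\frac{2(d+1)}{d+2}.$$
It equals $4/3$ on the interval and $3/2$ on the square, and it stays below $2$ in every dimension. The optimal exponent for MMD is $(d+2)/2$, which is larger for every $d$ and grows without bound.

The loss that attains $\kappa$ scores a forecast after blurring it at every scale. The matching lower bound has to cover a much larger family, because an H-divergence may combine its two entropy differences through a function that is neither monotone nor symmetric. We handle all such functions at once by finding a distant pair and a nearby pair for which both differences coincide. In particular, no H-divergence is within a constant factor of a power of $W$, even on $[0,1]$.

## 2 Background

### 2.1 Wasserstein Distance and MMD

Let $(\mathcal X,\rho)$ be a compact metric space and $\mathcal P(\mathcal X)$ its Borel probability measures. The cube carries the Euclidean metric. We write $N(r)$ for the largest number of points of $\mathcal X$ with pairwise distances at least $r$.

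**Wasserstein Distance** $W(p,q)$ is the least value of $\mathbb E\rho(X,Y)$ over couplings of $p$ and $q$. By Kantorovich duality it is also the maximum of $\int f\,d(p-q)$ over 1-Lipschitz $f$, so it is a norm of $p-q$.

**MMD** For a positive semidefinite kernel $K$, $\mathrm{MMD}^2(p,q)=\iint K\,d(p-q)\,d(p-q)$.

### 2.2 H-Divergence

An action space $\mathcal A$ and a loss $\ell:\mathcal X\times\mathcal A\to\mathbb R$ define the concave H-entropy $H_\ell(p)=\inf_a\mathbb E_p[\ell(X,a)]$. Throughout, we assume that $H_\ell$ is finite. Given a continuous $\phi$ with $\phi(0,0)=0$ and $\phi(\theta,\lambda)>0$ for $\theta+\lambda>0$, the H-divergence is
$$D^\phi_\ell(p,q)=\phi\Big(H_\ell\big(\tfrac{p+q}2\big)-H_\ell(p),\;H_\ell\big(\tfrac{p+q}2\big)-H_\ell(q)\Big).$$
The choice $\phi(\theta,\lambda)=(\theta+\lambda)/2$ gives the H-Jensen Shannon divergence $D^{\rm JS}_\ell$.

## 3 Definition and Main Results

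### 3.1 Telling Two Distances Apart

We measure approximation without assuming a power law between $D$ and $W$.

**Definition 1.** *A divergence $D$ **separates** $\delta$ from $\varepsilon$ if $D(p',q')<D(p,q)$ whenever $W(p',q')\le\delta$ and $W(p,q)\ge\varepsilon$. It **confuses** $\delta$ with $\varepsilon$ if $D(p',q')=D(p,q)$ for some two such pairs.*

In the second case, no function of the value of $D$ can decide whether a distance is at most $\delta$ or at least $\varepsilon$. All proofs are in Appendix A.

### 3.2 An Optimal Loss on the Cube

Embed $[0,1]^d$ isometrically in the torus $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$, whose Lebesgue measure we normalize to have mass one. Let $h_t$ be the heat kernel of $\partial_t=\Delta$ on $\mathbb T$, and let $P_t$ be convolution with $h_t$. Set
$$s=1+\frac1{2d+2},\qquad g(v)=(1+v)^s.$$
An action is a forecast $a\in\mathcal P([0,1]^d)$, and its loss is
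$$\ell(x,a)=-\int_0^1\!\!\int_{\mathbb T}\Big[g(P_ta(y))+g'(P_ta(y))\big(h_t(y-x)-P_ta(y)\big)\Big]\,dy\,dt.\tag{1}$$
This is the usual tangent construction of a proper score (Gneiting & Raftery, 2007). At each time $t$ it is a shifted density power score (Basu et al., 1998).

**Theorem 1.** *On $[0,1]^d$ the loss (1) is bounded and is Lipschitz in $x$ uniformly in $a$. For all $p,q$,*
$$c_d\,W(p,q)^2\;\le\;D^{\rm JS}_\ell(p,q)\;\le\;C_d\,W(p,q)^{\frac{d+2}{d+1}}.$$
*In particular, $D_\ell^{\rm JS}$ separates $c'_d\,\varepsilon^\kappa$ from $\varepsilon$ for every $\varepsilon>0$.*

Intuitively, the shift by $1$ in $g$ limits the response to a little mass entering an empty region. The power $s<2$ limits the response to a short movement of a heavy atom.

### 3.3 A Lower Bound for General H-Divergence

The obstruction is governed by the number
$$k(\varepsilon)=\max\{k\ge1:\ N(\varepsilon\sqrt k)\ge k\}.$$

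**Theorem 2.** *There are absolute constants $k_0,C$ such that the following holds on every compact metric space. If $k(\varepsilon)\ge k_0$ and $H_\ell$ is finite, then there are $p,q,p',q'$ with*
$$W(p,q)\ge\varepsilon,\qquad W(p',q')\le\frac{C\varepsilon}{\sqrt{k(\varepsilon)}},\qquad D^\phi_\ell(p,q)=D^\phi_\ell(p',q')\ \text{ for every }\phi.$$

The loss may be unbounded or discontinuous, and it may be chosen with knowledge of $\varepsilon$. On the cube, none of this freedom improves on Theorem 1.

**Corollary 1.** *On $[0,1]^d$, every H-divergence with finite H-entropy confuses $C\varepsilon^\kappa$ with $\varepsilon$ for all $\varepsilon\le\varepsilon_0$, where $C,\varepsilon_0$ are absolute constants. If $c_1W^{\alpha_1}\le D^\phi_\ell\le c_2W^{\alpha_2}$ with positive constants and exponents, then $\alpha_1/\alpha_2\ge\kappa$. The loss (1) attains equality.*

### 3.4 Relationship to MMD

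The corresponding statement for kernels follows from standard Hilbert space arguments.

**Proposition 1.** *On $[0,1]^d$ and for $\varepsilon\le\varepsilon_d$, every MMD confuses $C_d\,\varepsilon^{(d+2)/2}$ with $\varepsilon$. Some MMD, whose kernel depends on $\varepsilon$, separates $c_d\,\varepsilon^{(d+2)/2}$ from $\varepsilon$.*

The strict inclusion in Theorem 1 of Zhao et al. (2022) therefore improves the exponent in every dimension.

### 3.5 General Metric Spaces

Theorem 2 is nearly tight on every space.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every compact metric space and every $\varepsilon>0$, some loss $\ell$ with finite H-entropy, depending on $\varepsilon$, makes $D^{\rm JS}_\ell$ separate*
$$\frac{c\,\varepsilon}{\sqrt{k(\varepsilon)}\,\ln(1+N(\varepsilon/16))}\quad\text{from}\quad\varepsilon.$$

## A Proofs

### Proof of Theorem 1

In this proof constants depend only on $d$. Write $\beta=(d+2)/(d+1)$ and $\gamma=2-s$, so that $1<s<\beta<2$ and $0<\gamma<1$. We need one lemma, a Carleson-type estimate. It is proved at the end by the Bellman function method for the heat flow, as in Petermichl & Volberg (2002).

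**Lemma 1.** *Let $u_t=P_tu_0$ with $|u_0|\le1$, and let $V_t=1+P_t\mu$ for a probability measure $\mu$. For $0<\gamma<1$,*
$$\int_0^1\!\!\int_{\mathbb T}V_t^\gamma|\nabla u_t|^2\,dy\,dt\le C_\gamma.$$

**Heat kernel bounds.** Since $h_t$ is a periodized Gaussian, for $0<t\le1$ we have
$$\|h_t\|_\infty\le Ct^{-d/2},\qquad\|\nabla h_t\|_1\le Ct^{-1/2},\qquad\|\nabla h_t\|_\infty\le Ct^{-(d+1)/2}.$$
Let $\nu=p-q$ and $W=W(p,q)$. We may assume $W>0$. For $m\in[1,2]$,
$$\|h_t(\cdot-x)-h_t(\cdot-x')\|_m\le|x-x'|\,\|\nabla h_t\|_m.$$
Integrate over an optimal coupling, and use $\|\nabla h_t\|_m^m\le\|\nabla h_t\|_1\|\nabla h_t\|_\infty^{m-1}$. This gives
$$\|P_t\nu\|_m^m\le C\,t^{d/2}\big(Wt^{-(d+1)/2}\big)^m.\tag{2}$$

**The loss and its entropy.** Because $d(s-1)/2<1/4$, both $\|g'(P_ta)\|_\infty$ and $\int g(P_ta)$ are at most $Ct^{-1/4}$. Hence (1) converges absolutely and is bounded, and
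$$|\ell(x,a)-\ell(x',a)|\le C|x-x'|\int_0^1t^{-3/4}\,dt.$$
Averaging (1) over $x\sim p$ replaces $h_t(y-x)$ by $P_tp(y)$. The convex function $g$ lies above its tangents, so $a=p$ is optimal and
$$H_\ell(p)=-\int_0^1\!\!\int_{\mathbb T}(1+P_tp)^s\,dy\,dt.$$

For $|z|\le1$ we have
$$\tfrac12\big[(1+z)^s+(1-z)^s\big]-1=\sum_{j\ge1}\binom s{2j}z^{2j}.$$
All the coefficients are positive, so this lies between $\binom s2z^2$ and $(2^{s-1}-1)z^2$. Put $V_t=1+P_t(p+q)/2$ and take $z=P_t\nu/(2V_t)$. We obtain
$$cI\le D^{\rm JS}_\ell(p,q)\le CI,\qquad I:=\int_0^1\!\!\int_{\mathbb T}V_t^{-\gamma}(P_t\nu)^2\,dy\,dt.\tag{3}$$

**Upper bound.** Since $V_t\ge1$ and $V_t\ge|P_t\nu|/2$, the integrand of $I$ is at most both $|P_t\nu|^2$ and $2|P_t\nu|^s$. Apply (2) with $m=2$ and $m=s$, and substitute $z=Wt^{-(d+1)/2}$. Then $t^{d/2+1}=(W/z)^\beta$, so
$$I\le C\int_0^\infty t^{d/2}\min(z^2,z^s)\,dt=C'\,W^\beta\int_0^\infty\min(z^{2-\beta},z^{s-\beta})\,\frac{dz}z.$$
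The last integral is finite because $s<\beta<2$.

**Lower bound.** Choose a 1-Lipschitz $f$ with $\int f\,d\nu=W$. Extend it to a 1-Lipschitz function on $\mathbb T$, and subtract a constant so that $|f|\le\sqrt d$. Let
$$F(t)=\int_{\mathbb T}P_tf\cdot P_t\nu\,dy=\int P_{2t}f\,d\nu.$$
Then $F(0+)=W$ and $F'(t)=2\int\Delta P_tf\cdot P_t\nu\,dy$. We have $|\Delta P_tf|^2\le d\sum_i|\nabla P_t\partial_if|^2$ and $|\partial_if|\le1$. Cauchy–Schwarz and Lemma 1 therefore give
$$\int_0^1|F'(t)|\,dt\le2\Big(\int_0^1\!\!\int V_t^\gamma|\Delta P_tf|^2\Big)^{1/2}\sqrt I\le C\sqrt I.$$

Some $\tau\in[\frac12,1]$ satisfies $\int V_\tau^{-\gamma}(P_\tau\nu)^2\le2I$. As $V_\tau\le C$, we get $|F(\tau)|\le\sqrt d\,\|P_\tau\nu\|_2\le C\sqrt I$. Thus
$$W\le|F(\tau)|+\int_0^1|F'|\le C\sqrt I.$$
With (3), this proves both inequalities. The separation statement follows because $2/\beta=\kappa$. $\square$

*Proof of Lemma 1.* Let $B=1+4\gamma/(1-\gamma)$ and $E(t)=\int(B-u_t^2)V_t^\gamma\,dy$. Both $u$ and $V$ are smooth solutions of the heat equation for $t>0$. Integration by parts gives
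$$E'(t)=\int\Big[2V^\gamma|\nabla u|^2+4\gamma uV^{\gamma-1}\nabla u\cdot\nabla V+\gamma(1-\gamma)(B-u^2)V^{\gamma-2}|\nabla V|^2\Big]dy.$$
Since $|u|\le1$, the middle term is at least $-V^\gamma|\nabla u|^2-4\gamma^2V^{\gamma-2}|\nabla V|^2$. The last term is at least $4\gamma^2V^{\gamma-2}|\nabla V|^2$. Hence $E'(t)\ge\int V^\gamma|\nabla u|^2$. Jensen's inequality gives $0\le E(t)\le2^\gamma B$, and integrating in $t$ proves the lemma. $\square$

### Proof of Theorem 2

We use two lemmas. For a convex function $G$, call a pair $(u,v)$ *level* if $G(u)=G(v)$, and write
$$J(u,v)=\tfrac12\big(G(u)+G(v)\big)-G\big(\tfrac{u+v}2\big).$$

**Lemma 2.** *Let $n\ge16$ and let $G:[-2,2]^{2n}\to\mathbb R$ be convex. There are level pairs $(u,v)$ and $(u',v')$ in $[-1,1]^{2n}$ with*
$$J(u,v)=J(u',v'),\qquad\|u-v\|_1\ge\sqrt n/216,\qquad\|u'-v'\|_1\le3.$$

**Lemma 3.** *If $N(r)\ge4n$, there is an affine map $u\mapsto p_u$ from $[-2,2]^{2n}$ to $\mathcal P(\mathcal X)$ with*
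$$\frac r{16n}\|u-v\|_1\le W(p_u,p_v)\le\frac r{8n}\|u-v\|_1.$$

Lemma 2 is the main step. Its proof starts from a binary martingale, a standard tool in the study of uniform convexity (Pisier, 1975). Lemma 3 is essentially due to Dilworth et al. (2020).

Let $k=k(\varepsilon)$, $r=\varepsilon\sqrt k$ and $n=\lfloor k/3456^2\rfloor$. With $k_0=16\cdot3456^2$ we have $n\ge16$, and $N(r)\ge k\ge4n$. Apply Lemma 2 to the convex function $G(u)=-H_\ell(p_u)$, and set $(p,q,p',q')=(p_u,p_v,p_{u'},p_{v'})$. Lemma 3 gives
$$W(p,q)\ge\frac r{3456\sqrt n}\ge\varepsilon,\qquad W(p',q')\le\frac{3r}{8n}\le\frac{C\varepsilon}{\sqrt k}.$$
On a level pair, both arguments of $\phi$ equal $J$. The two divergences are therefore equal for every $\phi$. $\square$

*Proof of Lemma 2.* The function $G$ is continuous on $\Omega=[-1,1]^{2n}$. Call a level pair in $\Omega$ *short* if its $\ell_1$ length is at most $3$. Let $t\ge0$ be the maximum of $J$ over short pairs, which exists by compactness.

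Every value in $[0,t]$ is attained by a short pair. To see this, restrict $G$ to the segment joining a maximizing pair. For $y$ between the minimum and the common endpoint value, $\{G\le y\}$ is a subsegment whose endpoints form a short pair. These endpoints move continuously with $y$, because a convex function is strictly monotone on each side of its set of minimizers. The value of $J$ is $0$ at the lowest $y$ and $t$ at the highest.

It therefore suffices to find a level pair in $\Omega$ of length at least $\sqrt n/216$ with $J\le t$.

**Step 1: a tree of short pairs.** Split $\mathbb R^{2n}$ into coordinate planes $E_1,\dots,E_n$. For $\sigma\in\{\pm1\}^n$, set $Y_0=0$ and $Y_i=Y_{i-1}+\sigma_iv_i$. Here $v_i\in E_i$ is a Euclidean unit vector, depending on $\sigma_1,\dots,\sigma_{i-1}$, such that
$$G(Y_{i-1}+v_i)=G(Y_{i-1}-v_i).$$
It exists because a continuous odd function on a circle has a zero.

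The pair $Y_{i-1}\pm v_i$ lies in $\Omega$ and has length at most $2\sqrt2$, so it is short. Thus $G(Y_i)\le G(Y_{i-1})+t$. The endpoint $Y=Y_n$ satisfies
$$\|Y\|_2=\sqrt n,\qquad G(Y)\le G(0)+nt.\tag{4}$$

Let $U$ be the uniform law of $\sigma$, so that $\mathbb E_UY=0$. For a unit vector $w$ with components $w_i\in E_i$, we have $|\langle w,v_i\rangle|\le\|w_i\|_2$. Conditioning successively and using $\cosh x\le e^{x^2/2}$ gives $\mathbb E_Ue^{a\langle w,Y\rangle}\le e^{a^2/2}$. Averaging over $a\sim\mathcal N(0,\frac12)$ yields
$$\mathbb E_U\exp\big(\langle w,Y\rangle^2/4\big)\le\sqrt2.\tag{5}$$

**Step 2: choosing a midpoint.** Let $\mu$ maximize
$$\Psi(\mu)=G(\mathbb E_\mu Y)-32\,t\,\mathrm{KL}(\mu\|U)$$
over laws on $\{\pm1\}^n$. By (4) and convexity, $G(\mathbb E_\mu Y)\le G(0)+nt$, while $\Psi(U)=G(0)$. If $t=0$ we may therefore take $\mu=U$. In either case,
$$\mathrm{KL}(\mu\|U)\le n/32.\tag{6}$$

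Put $b=\mathbb E_\mu Y$ and
$$Z=\{\mathbb E_\mu[fY]:\ \mathbb E_\mu f=0,\ |f|\le1/6\}.$$
This set is compact, convex and symmetric. For $z=\mathbb E_\mu[fY]\in Z$, the laws $\mu_\pm=(1\pm f)\mu$ give $Y$ the means $b\pm z\in\Omega$. Averaging the two inequalities $\Psi(\mu_\pm)\le\Psi(\mu)$ gives
$$J(b+z,b-z)\le16t\,\mathbb E_\mu\big[(1+f)\ln(1+f)+(1-f)\ln(1-f)\big]\le32t\,\mathbb E_\mu f^2\le t.\tag{7}$$

**Step 3: $Z$ is not close to a line.** Let $R=\sqrt n/144$. We claim that for every $z_0\in\mathbb R^{2n}$, some $z\in Z$ has $\ell_1$ distance at least $R$ from $\mathbb Rz_0$.

The Gibbs variational inequality states that $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|U)+\ln\mathbb E_Ue^\psi$. With (5) and (6), it shows that every unit vector $w$ satisfies
$$\mathbb E_\mu\langle w,Y\rangle^2\le n/8+2\le n/4.$$
Let $\Pi$ be the orthogonal projection onto $\{b,z_0\}^\perp$. It removes at most two dimensions, so $\mathbb E_\mu\|\Pi Y\|_2^2\ge n/2$. Since $\|\Pi Y\|_2\le\sqrt n$, we get $\mathbb E_\mu\|\Pi Y\|_2\ge\sqrt n/2$.

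Now let $\xi$ be an independent uniform vector in $\{\pm1\}^{2n}$, and put $w=\Pi\xi$. Khintchine's inequality $\mathbb E|\langle\xi,x\rangle|\ge\|x\|_2/\sqrt3$ gives
$$\mathbb E_\xi\mathbb E_\mu|\langle w,Y\rangle|\ge\sqrt n/4.$$
On the other hand,
$$\mathbb E_\xi\|w\|_\infty\le1+\mathbb E_\xi\|\xi-\Pi\xi\|_2\le1+\sqrt2<3.$$
Hence some $w\perp b,z_0$ has $\mathbb E_\mu|\langle w,Y\rangle|>\sqrt n\,\|w\|_\infty/12$. In particular $w\ne0$. Take
$$f=\tfrac1{12}\big(\operatorname{sgn}\langle w,Y\rangle-\mathbb E_\mu\operatorname{sgn}\langle w,Y\rangle\big),\qquad z=\mathbb E_\mu[fY]\in Z.$$
Because $\langle w,b\rangle=0$, we have $\langle w,z\rangle=\mathbb E_\mu|\langle w,Y\rangle|/12\ge R\|w\|_\infty$. Because $\langle w,z_0\rangle=0$, it follows that $\|z-az_0\|_1\ge R$ for every real $a$. This proves the claim.

**Step 4: making the pair level.** Let $z_1$ maximize the $\ell_1$ norm on $Z$. Step 3 gives $\|z_1\|_1\ge R$, and it gives $z_2\in Z$ at distance at least $R$ from $\mathbb Rz_1$.

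Consider the polygonal path in $Z$ from $z_1$ through $z_2$ to $-z_1$. Its points have the form $z=\pm(1-a)z_1+az_2$ with $0\le a\le1$.

- If $a\ge1/3$, then $\|z\|_1\ge aR\ge R/3$.
- If $a\le1/3$, then $\|z\|_1\ge(1-2a)\|z_1\|_1\ge R/3$.

The odd function $z\mapsto G(b+z)-G(b-z)$ vanishes somewhere on this path. At that point $b\pm z$ is a level pair of length at least $2R/3=\sqrt n/216$, and $J\le t$ by (7). $\square$

*Proof of Lemma 3.* Let $S$ consist of $4n$ points with pairwise distances at least $r$, and take a minimum spanning tree of $S$. Every vertex is adjacent in the tree to one of its nearest neighbors in $S$, since otherwise an edge exchange would shorten the tree.

Two-color the tree and choose $x_1,\dots,x_{2n}$ of one color. Let $y_i$ be an adjacent nearest neighbor of $x_i$, and put $\rho_i=\rho(x_i,y_i)\ge r$. No $y_i$ is among the $x_j$. Define
$$p_u=\frac1{4n}\sum_{i=1}^{2n}\Big[\Big(1+\frac{ru_i}{2\rho_i}\Big)\delta_{x_i}+\Big(1-\frac{ru_i}{2\rho_i}\Big)\delta_{y_i}\Big].\tag{8}$$
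Moving mass between $x_i$ and $y_i$ gives the upper bound. For the lower bound, set $f(x_i)=\operatorname{sgn}(u_i-v_i)\rho_i/2$, and $f=0$ on the rest of $S$. Every other point of $S$ is at least $\rho_i$ away from $x_i$, so $f$ is 1-Lipschitz on $S$. Finally, $\int f\,d(p_u-p_v)=r\|u-v\|_1/(16n)$. $\square$

**Distributions with densities.** Zhao et al. (2022) work with distributions that have a density. On the cube, replace each atom in (8) by the uniform law on the points of the cube within $r/8$ of it. This changes $W(p_u,p_v)$ by at most $r\|u-v\|_1/(32n)$. So on the cube, Theorem 2 also holds in their setting, with different absolute constants.

### Proof of Corollary 1

A regular grid shows that $N(k^{-1/d})\ge k$. Therefore $k(\varepsilon)\ge\lfloor\varepsilon^{-2d/(d+2)}\rfloor$. Since $2d/(d+2)\ge2/3$, this is at least $k_0$ once $\varepsilon$ is below an absolute constant. Theorem 2 now gives the first claim, because $1+d/(d+2)=\kappa$.

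Applying the assumed inequalities to the two confused pairs gives $c_1\varepsilon^{\alpha_1}\le c_2(C\varepsilon^\kappa)^{\alpha_2}$. Letting $\varepsilon\to0$ yields $\alpha_1\ge\kappa\alpha_2$. Theorem 1 attains equality. $\square$

### Proof of Proposition 1

Use (8) with $r=8\varepsilon$ and $n=\lfloor N(8\varepsilon)/4\rfloor\ge c_d\varepsilon^{-d}$. Then $\mathrm{MMD}^2(p_u,p_0)=B(u)$ for a positive semidefinite quadratic form $B$. Relabel the coordinates so that $B(e_1)=\max_iB(e_i)$.

Averaging over signs gives $\sigma\in\{\pm1\}^{2n}$ with $B(\sigma)\le2nB(e_1)$. So $B(\sigma)=a^2B(e_1)$ for some $0\le a\le\sqrt{2n}$. The pair $(p_\sigma,p_0)$ has distance at least $r/8=\varepsilon$. The probability measures
$$q'=\delta_{y_1},\qquad p'=\delta_{y_1}+\frac{ar}{8n\rho_1}(\delta_{x_1}-\delta_{y_1})$$
have the same MMD as that pair. Their distance is $a\varepsilon/n\le C_d\varepsilon^{1+d/2}$.

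For the second claim we use John's theorem (John, 1948): on an $m$-dimensional normed space there is a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt m\,\|\cdot\|$.

Let $Q(x)$ be the law obtained by rounding each coordinate of $x$, without bias, to a grid of mesh $1/\lceil4\sqrt d/\varepsilon\rceil$. Write $pQ=\int Q(x)\,dp(x)$. Rounding moves a point by at most $\varepsilon/4$. Coupling the coordinates monotonically gives $W(Q(x),Q(x'))\le\|x-x'\|_1$. Hence
$$W(p,q)-\varepsilon/2\le W(pQ,qQ)\le\sqrt d\,W(p,q).$$
Apply John's theorem to the Wasserstein norm on signed measures of mass zero on the grid. Then $|(p-q)Q|$ is an MMD, with feature map $Q(x)-Q(0)$. It lies between $W-\varepsilon/2$ and $C_d\varepsilon^{-d/2}W$, which gives the separation. $\square$

### Proof of Theorem 3

We use a quadratic loss at the coarsest scale and log losses at the finer scales. The multiscale decomposition follows Charikar (2002) and Indyk & Thaper (2003), with Lipschitz partitions of unity in the spirit of Lee & Naor (2005).

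Let $k=k(\varepsilon)$ and $r=\varepsilon\sqrt{k+1}$, so that $N(r)\le k$. Put $N=N(\varepsilon/16)$ and $L=\ln(1+N)$. Let $r_j=2^{-j}r$ for $0\le j\le M$, where $M$ is the first index with $r_M\le\varepsilon/8$. Choose maximal $r_j$-separated sets $S_j$. Then $|S_0|\le k$ and $|S_j|\le N$.

**Soft rounding.** For $z\in S_j$ define
$$w_z(x)=\exp\big(L\,(2-\rho(x,z)/r_j)_+\big)-1.$$
Let $T(x)=\sum_zw_z(x)$, and let $Q_j(x)$ be the probability vector $w(x)/T(x)$. It is supported within distance $2r_j$ of $x$. Some $z\in S_j$ is within $r_j$ of $x$, so $T(x)\ge N$.

The mean value theorem gives
$$\|w(x)-w(x')\|_1\le\frac{L\rho(x,x')}{r_j}\big(T(x)+T(x')+N\big).$$
Consequently,
$$\|Q_j(x)-Q_j(x')\|_1\le\frac{2\|w(x)-w(x')\|_1}{\max(T(x),T(x'))}\le\frac{6L\rho(x,x')}{r_j}.\tag{9}$$

For $j\ge1$ let $R_j(x)=Q_{j-1}(x)\otimes Q_j(x)$. Write $W=W(p,q)$, $a_j=\|(p-q)R_j\|_1$ and $W_0=W(pQ_0,qQ_0)$. For points at distance $\rho$, (9) implies
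$$W(Q_0(x),Q_0(x'))\le(\rho+4r)\min(1,3L\rho/r)\le(1+12L)\rho.$$
Integrating this and (9) over an optimal coupling gives
$$W_0\le CLW,\qquad a_j\le9LW/r_j.\tag{10}$$

Conversely, a 1-Lipschitz $f$ satisfies $|f-Q_Mf|\le\varepsilon/4$, where $Q_jf(x)$ is the mean of $f$ under $Q_j(x)$. Also $|f(z)-f(y)|\le6r_j$ for $(y,z)$ in the support of $R_j(x)$. Telescoping the differences $Q_jf-Q_{j-1}f$ gives
$$W\le\varepsilon/2+W_0+6\sum_{j=1}^Mr_ja_j.\tag{11}$$

**The loss.** John's theorem gives a Euclidean norm on signed measures of mass zero on $S_0$ such that $W_0\le|(p-q)Q_0|\le\sqrt k\,W_0$. An action is a tuple $\pi=(\pi_0,\dots,\pi_M)$. Here $\pi_0$ is a law on $S_0$, and for $j\ge1$, $\pi_j$ is a law with full support on $S_{j-1}\times S_j$. Set
$$\ell(x,\pi)=4|Q_0(x)-\pi_0|^2-r^2\sum_{j=1}^M2^{-3j/2}\,\mathbb E_{R_j(x)}[\ln\pi_j].$$
The components can be optimized separately, so $H_\ell$ is finite and
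$$D^{\rm JS}_\ell(p,q)=|(p-q)Q_0|^2+r^2\sum_{j=1}^M2^{-3j/2}\,\mathrm{JS}(pR_j,qR_j).$$

The ordinary Jensen Shannon divergence satisfies $a_j^2/8\le\mathrm{JS}(pR_j,qR_j)\le a_j$, where the lower bound is Pinsker's inequality. By (11) and Cauchy–Schwarz, $W\ge\varepsilon$ implies $D^{\rm JS}_\ell\ge c_1\varepsilon^2$ for an absolute $c_1>0$. By (10),
$$D^{\rm JS}_\ell\le C\big(kL^2W^2+rLW\big).$$
If $W\le c\varepsilon/(L\sqrt k)$, the right side is at most $C'(c^2+c)\varepsilon^2$. This is less than $c_1\varepsilon^2$ for a small enough absolute $c$. $\square$

## B Discussions

**Scope** The results compare population divergences in the worst case over pairs of distributions. They give no new guarantee for estimation or computation, and the constants in Theorem 1 depend on $d$.

**Future Work** Theorem 1 removes the logarithm from Theorem 3 on the cube, and it uses one loss for all scales. We do not know which metric spaces admit both improvements. Our proofs also rely on $W$ being a norm of $p-q$, so they do not determine the optimal exponent for the 2-Wasserstein distance.
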